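\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ib}{\mathbf{i}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Dimension-free convergence and non-exactness of the moment-SOS hierarchy for the order 2 quantum Wasserstein distance}
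\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chhatoi and Magron introduced a moment-SOS hierarchy of lower bounds converging to the squared order $2$ quantum Wasserstein distance. We prove that the relaxation of order $t$ is accurate up to a factor $1+24/(t+1)^2$, for all pairs of states in all dimensions. The proof rounds any feasible point of the relaxation to a quantum transport plan. It also shows that in dimension $n$, relative accuracy $\varepsilon$ is reached by a semidefinite program with $O(\varepsilon^{-1/2})$ blocks of size $2n$. We then show that exactness is out of reach in every sufficiently large dimension: the worst-case error is at least $c/t^4$, the hierarchy fails to converge finitely for some pair of states, and the squared distance has no semidefinite representation.
\end{abstract}

\section{Introduction}

Optimal transport turns a distance between points into a distance between probability measures. On a finite set, the resulting Wasserstein distance is computed by a linear program of polynomial size. It is natural to ask how much of this tractability survives for quantum states.

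Beatty and Stilck Fran\c{c}a \cite{BF26} lift a distance between pure states to density matrices by optimizing over weighted families of pairs of pure states. We consider their distance $W_2$ of order $2$, built on the Frobenius norm. Computing it amounts to maximizing the expectation of the swap operator over the separable states with two given marginals. T\'oth and Pitrik \cite{TP25} related this quantity to several other transport costs, and expressed it through the fidelity in the case of qubits. Miller \cite{Mil26} proved that $W_2$ satisfies the triangle inequality.

On the computational side, Chhatoi and Magron \cite{CM25} wrote $W_2^2$ as a Generalized Moment Problem on a product of two spheres. They proved that the associated \textit{moment-sums of squares} (moment-SOS) hierarchy \cite{Las01} converges to $W_2^2$. Dual attainment for such relaxations is studied in \cite{HMS26}. Magron \cite[Theorem 14]{Mag25} obtained an additive error $O(1/t^2)$ at order $t$, using the polynomial kernels of Fang and Fawzi \cite{FF21}. The underlying estimate \cite[Theorem 3]{Mag25} has a constant that grows polynomially with the dimension $n$, and it requires $t$ to be at least proportional to $n$. It therefore only covers relaxations whose size is exponential in $n$. The dimension-free de Finetti theorem of \cite{JWX26} does not directly remove the dependence on $n$, because it is stated in Frobenius norm and the swap operator has Frobenius norm $n$.

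Obstructions are known for more general problems. Degree lower bounds for SOS certificates go back to Stengle \cite{Ste96}. See \cite{BGH26,Pos26} for recent worst-case results, including hard instances on spheres derived from the Choi--Lam form \cite{CL77}. Building on work of Scheiderer \cite{Sch18}, Fawzi \cite{Faw21} showed that the set of separable states has no semidefinite representation outside the smallest dimensions. These results do not settle the case of $W_2$, where the objective is fixed and only the marginals vary.

\paragraph{Outline and contributions.}
Section~\ref{sec:prelim} defines the distance and its lower bound $W_2^2(\rho,\nu)_t$ of order $t$. In Section~\ref{sec:rate} we prove our main result, Theorem~\ref{thm:rate}: for all $n$, all states $\rho,\nu$ on $\C^n$ and all $t\ge2$,
\[
W_2^2(\rho,\nu)_t\;\le\;W_2^2(\rho,\nu)\;\le\;\Big(1+\frac{24}{(t+1)^2}\Big)\,W_2^2(\rho,\nu)_t .
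\]
Compared with \cite{Mag25}, this bound is independent of $n$, controls the relative error, and holds from the first order on. The idea is to apply a polynomial kernel only to the overlap of the two pure states, and to treat all other variables by linear algebra. Section~\ref{sec:sdp} uses the same idea to approximate $W_2^2$ by a semidefinite program of polynomial size.

The remaining results limit further improvement. Section~\ref{sec:lower} shows that the worst-case error is at least $c/t^4$ for $n\ge12$. Section~\ref{sec:exact} shows that $W_2^2$ has no semidefinite representation for $n\ge40$, and that for $n\ge600$ there is a single pair of states at which no relaxation is exact. Section~\ref{sec:conclusion} contains an example and open questions.

\section{Preliminaries and problem statement}
\label{sec:prelim}

\subsection{Preliminaries on polynomial optimization}

Given nonzero finite-dimensional complex Hilbert spaces $\cE,\cF$, let $\bS=\bS(\cE,\cF)$ be the product of their unit spheres. Let $\cP_d(\bS)$ be the space of functions on $\bS$ given by polynomials of degree at most $d$ in the coordinates and their conjugates. Let $\cQ(\bS)_{2t}$ be the cone of finite sums $\sum_i|h_i|^2$ with $h_i\in\cP_t(\bS)$. After separating real and imaginary parts, the $h_i$ can be taken real-valued.

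A \textit{pseudo-expectation of order $t$} on $\bS$ is a linear functional $L:\cP_{2t}(\bS)\to\C$ with $L(\overline h)=\overline{L(h)}$, $L(1)=1$ and $L\ge0$ on $\cQ(\bS)_{2t}$. It acts entrywise on matrices. The cone $\cQ(\bS)_{2t}$ is closed, since the trace of a Gram matrix in an $L^2$-orthonormal basis is the integral of the function that it represents. Hence a real $G\in\cP_{2t}(\bS)$ lies in $\cQ(\bS)_{2t}$ if and only if $L(G)\ge0$ for all pseudo-expectations $L$ of order $t$.

We need a polynomial partition of unity whose variance vanishes at the endpoints of $[-1,1]$. Positive operators of this kind are due to Gavrea \cite{Gav96}; see \cite{GGK98} for discrete versions. We give a proof in order to fix the constant.

\begin{lemma}\label{lem:partition}
For each $t\ge2$ there exist $0<\gamma\le24/(t+1)^2$, finitely many nodes $\sigma_j\in[-1,1]$, and polynomials $p_j$ of degree at most $t-1$, nonnegative on $[-1,1]$, such that
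\begin{equation}\label{eq:partition}
\sum_jp_j(s)=1,\qquad\sum_j\sigma_jp_j(s)=s,\qquad\sum_j\sigma_j^2p_j(s)=s^2+\gamma(1-s^2).
\end{equation}
\end{lemma}

\begin{proof}
For $t=2$, take the nodes $\pm1$, the polynomials $(1\pm s)/2$, and $\gamma=1$.

For $t\ge3$, write $t-1=2N+\beta$ with $\beta\in\{0,1\}$. Let $s_*$ be the largest zero of the Jacobi polynomial $P_N^{(1,\beta)}$, and put $\gamma=(1-s_*)/2$. With $\alpha=N(N+\beta+2)$, the polynomial $P_N^{(1,\beta)}(1-2y)$ is proportional to
\[
{}_2F_1(-N,N+\beta+2;2;y)=1-\frac{\alpha}{2}\,y+\frac{\alpha(\alpha-\beta-3)}{12}\,y^2-\cdots .
\]
Its zeros $y_i$ are positive, and the smallest is $\gamma$. They satisfy $\sum_iy_i^{-1}=\alpha/2$ and $\sum_iy_i^{-2}=\alpha(\alpha+2\beta+6)/12$. Since $4\alpha=(t+1)^2-(\beta+2)^2$, we get
\[
\gamma\le\frac{\sum_iy_i^{-1}}{\sum_iy_i^{-2}}=\frac{6}{\alpha+2\beta+6}\le\frac{24}{(t+1)^2}.
\]

Let $q(s)=P_N^{(1,\beta)}(s)/(s-s_*)$. Let $\kappa$ be the multiple of $\int_{-1}^s(1+r)^\beta q(r)^2\di r$ with $\int_{-1}^1\kappa=1$. It has degree $t-2$, and $\kappa,\kappa'\ge0$ on $[-1,1]$. Orthogonality gives $\int_{-1}^1(1-s)(s-s_*)\kappa'=0$. Integrating by parts,
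\[
\int_{-1}^1(1-s)\kappa=\frac12\int_{-1}^1(1-s)^2\kappa'=\gamma\int_{-1}^1(1-s)\kappa'=\gamma .
\]
So the Legendre expansion $\kappa=\sum_kc_kP_k$ has $c_0=1/2$ and $c_1=3(1-\gamma)/2$. Define
\[
S(s,\sigma)=\sum_kc_kP_k(\sigma)\int_{-1}^sP_k=\frac{1+s}2-(1-s^2)\sum_{k\ge1}\frac{c_kP_k'(s)P_k(\sigma)}{k(k+1)},
\]
where we used the Legendre equation. This polynomial has degree at most $t-1$ in $s$. For $s\in[-1,1]$ we have
\[
p_+(s):=S(s,1)=\int_{-1}^s\kappa(r)\di r\ge0,\qquad p_-(s):=1-S(s,-1)=\int_s^1\kappa(-r)\di r\ge0 .
\]
Gegenbauer's product formula \cite[Eq.~18.17.5]{DLMF} states that for $s,\sigma\in[-1,1]$,
\[
\frac{P_k'(s)P_k'(\sigma)}{k(k+1)}=\frac1\pi\int_0^\pi P_k'\Big(s\sigma+\sqrt{(1-s^2)(1-\sigma^2)}\cos\phi\Big)\sin^2\phi\di\phi .
\]
As $\kappa'\ge0$, it follows that $-\partial_\sigma S\ge0$ on $[-1,1]^2$. For any polynomial $h$,
\[
h(-1)p_-(s)+h(1)p_+(s)-\int_{-1}^1h(\sigma)\,\partial_\sigma S(s,\sigma)\di\sigma=h(-1)+\int_{-1}^1h'(\sigma)S(s,\sigma)\di\sigma .
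\]
For $h=1,\sigma,\sigma^2$, the right-hand side equals $1$, $s$ and $1-(1-\gamma)(1-s^2)$, respectively. It remains to replace the integral on the left by a Gauss quadrature with $t$ nodes, which has positive weights and is exact for these integrands.
\end{proof}

\subsection{Order 2 quantum Wasserstein distance}

Let $\cD(\C^n)$ be the set of positive semidefinite $n\times n$ matrices of trace one, and let $\X=\bS(\C^n,\C^n)$. The cost of a pair $(\x,\y)\in\X$ is
\[
f(\x,\y)=\|\x\x^*-\y\y^*\|_F^2=2-2|\x^*\y|^2 .
\]

\begin{definition}[\cite{BF26}]
A quantum transport plan between $\rho,\nu\in\cD(\C^n)$ is a finite family $\{(\omega_\ell,u_\ell,v_\ell)\}_\ell$ with $\omega_\ell>0$, $(u_\ell,v_\ell)\in\X$, $\sum_\ell\omega_\ell u_\ell u_\ell^*=\rho$ and $\sum_\ell\omega_\ell v_\ell v_\ell^*=\nu$. Its cost is $\sum_\ell\omega_\ell f(u_\ell,v_\ell)$. The infimum of these costs is $W_2^2(\rho,\nu)$.
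\end{definition}

For $t\ge2$, the relaxation of \cite{CM25} is
\begin{equation}\label{eq:mom}
\begin{aligned}
W_2^2(\rho,\nu)_t:=\inf_L\quad&L(f)\\
\text{s.t.}\quad&L\text{ is a pseudo-expectation of order $t$ on }\X,\\
&L(\x\x^*)=\rho,\quad L(\y\y^*)=\nu .
\end{aligned}
\end{equation}
These values are nondecreasing in $t$ and lie in $[0,W_2^2(\rho,\nu)]$. The convergence theorem of \cite{CM25} states that their limit is $W_2^2(\rho,\nu)$.

\begin{remark}
In \cite{CM25}, $L$ acts on polynomials rather than on functions on $\X$. The two formulations agree, because a polynomial of degree at most $2t$ that vanishes on $\X$ has the form $q_1(1-\|\x\|^2)+q_2(1-\|\y\|^2)$ with $\deg q_i\le2t-2$; see \cite{HMS26}.

The cost is described in \cite{CM25} as a squared Frobenius norm, but is displayed as $\Tr[(\x\x^*-\y\y^*)\overline{(\x\x^*-\y\y^*)}]$. We read the bar as an adjoint, which gives the distance of \cite{BF26}. Entrywise conjugation would give the cost $-2$ at $\x=\overline\y=(1,\ib)/\sqrt2$.
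\end{remark}

\section{Main results}

\subsection{A dimension-free convergence rate}
\label{sec:rate}

A \textit{balanced family} for $(\rho,\nu)$ is a finite family of $2n\times2n$ matrices satisfying
\begin{equation}\label{eq:balanced}
M_j=\begin{pmatrix}\rho_j&R_j\\R_j^*&\nu_j\end{pmatrix}\succeq0,\qquad\Tr\rho_j=\Tr\nu_j,\qquad\sum_j\rho_j=\rho,\qquad\sum_j\nu_j=\nu .
\end{equation}
The next lemma converts such a family into a transport plan. It relies on a classical rank-one decomposition \cite{SZ03}. The same decomposition is used for the fidelity in \cite[Theorem 1]{TP25}, and its dual form, Finsler's lemma, is used in \cite{Mil26}.

\begin{lemma}\label{lem:round}
Given a balanced family $(M_j)$ and real numbers $\sigma_j$, one can construct a quantum transport plan between $\rho$ and $\nu$, with at most $2n$ triples for each $j$, whose cost is at most
\begin{equation}\label{eq:cost}
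2\sum_j\big[(1+\sigma_j^2)\Tr\rho_j-2\sigma_j\re\Tr R_j\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $J=\diag(I_n,-I_n)$. The Hermitian matrix $M_j^{1/2}JM_j^{1/2}$ has trace zero. It therefore has zero diagonal in the basis $(\phi_\ell)$ obtained as the discrete Fourier transform of an orthonormal eigenbasis. The vectors $w_\ell=M_j^{1/2}\phi_\ell$ satisfy $\sum_\ell w_\ell w_\ell^*=M_j$ and $w_\ell^*Jw_\ell=0$. Hence each nonzero $w_\ell$ equals $\sqrt{\omega_\ell}\,(u_\ell,v_\ell)$ with $\omega_\ell>0$ and $(u_\ell,v_\ell)\in\X$, and
\[
\rho_j=\sum_\ell\omega_\ell u_\ell u_\ell^*,\qquad\nu_j=\sum_\ell\omega_\ell v_\ell v_\ell^*,\qquad R_j=\sum_\ell\omega_\ell u_\ell v_\ell^* .
\]
Collecting these triples over all $j$ gives a plan. The bound \eqref{eq:cost} follows from the inequality $1-|z|^2\le1+\sigma_j^2-2\sigma_j\re z$ with $z=u_\ell^*v_\ell$.
\end{proof}

\begin{theorem}\label{thm:rate}
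Let $n\ge1$, $t\ge2$ and $\rho,\nu\in\cD(\C^n)$. From any feasible point $L$ of \eqref{eq:mom} one can construct a quantum transport plan between $\rho$ and $\nu$ of cost at most $(1+24/(t+1)^2)L(f)$. Consequently,
\[
W_2^2(\rho,\nu)_t\le W_2^2(\rho,\nu)\le\Big(1+\frac{24}{(t+1)^2}\Big)W_2^2(\rho,\nu)_t .
\]
\end{theorem}

\begin{proof}
Let $\gamma,\sigma_j,p_j$ be as in Lemma~\ref{lem:partition}. Define
\[
z=\x^*\y,\qquad Z=\begin{pmatrix}0&z\\\overline z&0\end{pmatrix},\qquad V=\begin{pmatrix}\x&0\\0&\y\end{pmatrix},\qquad M_j=L\big(V\,p_j(Z)\,V^*\big).
\]
Here $V$ has size $2n\times2$. The entries of $Vp_j(Z)V^*$ have degree at most $2(t-1)+2=2t$, so $M_j$ is well defined.

We first prove that $M_j\succeq0$. By the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{Sze75}, $p_j$ is a sum of terms $\chi q^2$, where $q$ is a real polynomial, $\chi\in\{1,1+s,1-s,1-s^2\}$ and $\deg\chi+2\deg q\le t-1$. On $\X$ we have
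\[
I_2\pm Z=\begin{pmatrix}\x&\pm\y\end{pmatrix}^*\begin{pmatrix}\x&\pm\y\end{pmatrix},\qquad I_2-Z^2=\sum_{i<l}|x_iy_l-x_ly_i|^2\,I_2 .
\]
Thus $\chi(Z)=Y^*Y$ for a matrix $Y$ whose entries are polynomials of degree at most $\deg\chi$. For every $w\in\C^{2n}$,
\[
w^*V(\chi q^2)(Z)V^*w=\|Yq(Z)V^*w\|^2 .
\]
The vector on the right has entries of degree at most $\deg\chi+2\deg q+1\le t$. So this function belongs to $\cQ(\X)_{2t}$, and $w^*M_jw\ge0$.

Write $M_j$ in blocks as in \eqref{eq:balanced}. Since $Z^2=|z|^2I_2$, the two diagonal entries of $p_j(Z)$ are equal. This gives $\Tr\rho_j=\Tr\nu_j$. By \eqref{eq:partition}, $\sum_jM_j=L(VV^*)=\diag(\rho,\nu)$, so the family is balanced.

Put $\tau=L(|z|^2)$. The last two identities in \eqref{eq:partition} give
\[
\sum_j\sigma_j\Tr R_j=L\big(z\Tr(\x\y^*)\big)=\tau,\qquad\sum_j\sigma_j^2\Tr\rho_j=\tau+\gamma(1-\tau).
\]
Therefore \eqref{eq:cost} equals $2(1+\gamma)(1-\tau)=(1+\gamma)L(f)$. As $L(f)\ge0$, Lemma~\ref{lem:round} concludes the proof.
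\end{proof}

\subsection{A semidefinite program of polynomial size}
\label{sec:sdp}

Theorem~\ref{thm:rate} reaches relative accuracy $\varepsilon$ with a relaxation of size $n^{O(1/\sqrt\varepsilon)}$. Optimizing directly over balanced families is much cheaper. For $N\ge1$, let $\sigma_j=\cos(j\pi/(2N))$ for $j=0,\dots,N-1$. Let $U_N(\rho,\nu)$ be the minimum of \eqref{eq:cost} subject to \eqref{eq:balanced}. This is a semidefinite program with $N$ blocks of size $2n$.

\begin{theorem}\label{thm:sdp}
For all $\rho,\nu\in\cD(\C^n)$ and $N\ge1$,
\[
W_2^2(\rho,\nu)\le U_N(\rho,\nu)\le\Big(1+\frac{\pi^2}{4N^2}\Big)W_2^2(\rho,\nu).
\]
An optimal solution yields a quantum transport plan with at most $2nN$ triples and cost at most $U_N(\rho,\nu)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:round} gives the first inequality and the last claim. Conversely, take any plan $\{(\omega_\ell,u_\ell,v_\ell)\}_\ell$. After changing the phase of $v_\ell$, we have $u_\ell^*v_\ell=\cos\vartheta_\ell$ with $\vartheta_\ell\in[0,\pi/2]$. Assign $\ell$ to one index $j$ with $0\le\vartheta_\ell-j\pi/(2N)\le\pi/(2N)$. Since the sine increases on $[0,\pi/2]$,
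\[
0\le\sigma_j-\cos\vartheta_\ell\le\frac{\pi}{2N}\sin\vartheta_\ell .
\]
Let $w_\ell=(u_\ell,v_\ell)\in\C^{2n}$, and let $M_j$ be the sum of $\omega_\ell w_\ell w_\ell^*$ over the indices assigned to $j$. This family is balanced. The index $\ell$ contributes
\[
2\omega_\ell\big[\sin^2\vartheta_\ell+(\sigma_j-\cos\vartheta_\ell)^2\big]\le\Big(1+\frac{\pi^2}{4N^2}\Big)\omega_\ell f(u_\ell,v_\ell)
\]
to \eqref{eq:cost}. We sum over $\ell$ and take the infimum over plans.
\end{proof}

\subsection{A lower bound on the convergence rate}
\label{sec:lower}

Although the cost $f$ is fixed, its restrictions to pairs of subspaces encode a large class of polynomials. All our negative results rest on this observation.

A \textit{model of size $(m,k)$} consists of a Hermitian $m\times m$ matrix $A$ with spectrum in $[-1,1]$, and a univariate polynomial $K$ of degree less than $k$ with Hermitian $m\times m$ coefficients, such that
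\[
g(\xi):=\xi^*K\big(a(\xi)\big)\xi\ge0\quad\text{for all unit }\xi\in\C^m,\qquad\text{where }a(\xi):=\xi^*A\xi .
\]
Given a model, let $b_j=j+1$ for $j=1,\dots,k$, and $\Pi(a)=\prod_j(a+b_j)$. Expand $K(a)/\Pi(a)=\sum_jK_j/(a+b_j)$ in partial fractions. Choose $\varepsilon>0$ such that every $\varepsilon K_j$ has operator norm at most $1/(2k)$, and set
\[
C_j=\Big(\frac{A+b_jI}{k}-\varepsilon K_j\Big)^{1/2}\succ0,\qquad C=\begin{pmatrix}C_1&\cdots&C_k\end{pmatrix},\qquad B=\bigoplus_{j=1}^kb_jI_m .
\]
For $(\xi,\eta)\in\bS(\C^m,\C^{km})$, define
\[
G(\xi,\eta)=\xi^*A\xi+\eta^*B\eta-|\xi^*C\eta|^2,\qquad\eta(\xi)=\frac{(B+a(\xi)I)^{-1}C^*\xi}{\|(B+a(\xi)I)^{-1}C^*\xi\|}.
\]

\begin{lemma}\label{lem:embed}
Consider a model of size $(m,k)$, and let $n\ge(k+1)m$ and $\theta\ge k+3$.
\begin{itemize}
\item[(i)] $G$ is nonnegative, and $G(\xi,\eta(\xi))=\psi(\xi)g(\xi)$ for a positive real-analytic function $\psi$.
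\item[(ii)] There are isometries $E:\C^m\to\C^n$ and $F:\C^{km}\to\C^n$ such that
\begin{equation}\label{eq:embed}
f(E\xi,F\eta)=2+\frac2\theta\big(G(\xi,\eta)-\xi^*A\xi-\eta^*B\eta\big).
\end{equation}
For any such isometries and any $\rho_0\in\cD(\C^m)$, $\nu_0\in\cD(\C^{km})$, the states $\rho=E\rho_0E^*$ and $\nu=F\nu_0F^*$ satisfy
\begin{equation}\label{eq:valid}
W_2^2(\rho,\nu)\ge2-\frac2\theta\big(\Tr(A\rho_0)+\Tr(B\nu_0)\big).
\end{equation}
\item[(iii)] Let $\cE\subseteq\C^m$ and $\cF\subseteq\C^{km}$ be subspaces. If $L$ is a pseudo-expectation of order $t\ge2$ on $\bS(\cE,\cF)$ with $L(\xi\xi^*)=\rho_0$ and $L(\eta\eta^*)=\nu_0$, then
\[
W_2^2(\rho,\nu)-W_2^2(\rho,\nu)_t\ge-\frac2\theta L(G).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) With $a=a(\xi)$ we have $B+aI\succ0$ and
\[
\xi^*C(B+aI)^{-1}C^*\xi=\sum_j\frac{\xi^*C_j^2\xi}{a+b_j}=1-\frac{\varepsilon g(\xi)}{\Pi(a)}.
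\]
The Cauchy--Schwarz inequality for the inner product defined by $B+aI$ then gives
\[
G(\xi,\eta)=\eta^*(B+aI)\eta-|\xi^*C\eta|^2\ge\frac{\varepsilon\,\eta^*(B+aI)\eta}{\Pi(a)}\,g(\xi),
\]
with equality at $\eta=\eta(\xi)$.

(ii) Since $CC^*=\sum_jC_j^2\preceq(k+3)I$, we can define isometries into $\C^m\oplus\C^{km}\subseteq\C^n$ by
\[
E\xi=(\xi,0),\qquad F\eta=\big(\theta^{-1/2}C\eta,\,(I-\theta^{-1}C^*C)^{1/2}\eta\big).
\]
They satisfy $E^*F=\theta^{-1/2}C$, which implies \eqref{eq:embed}. In a plan between $\rho$ and $\nu$, each $u_\ell$ lies in the range of $E$ and each $v_\ell$ lies in the range of $F$. Summing \eqref{eq:embed} over the plan and using $G\ge0$ gives \eqref{eq:valid}.

(iii) The functional $h\mapsto L(h(E\xi,F\eta))$ is feasible for \eqref{eq:mom}. By \eqref{eq:embed}, its value is the right-hand side of \eqref{eq:valid} plus $2L(G)/\theta$.
\end{proof}

We apply the lemma to a family of models that degenerates to a variant of the Choi--Lam quartic \cite{CL77}.

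\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $n\ge12$ and $t\ge2$,
\[
\sup_{\rho,\nu\in\cD(\C^n)}\big(W_2^2(\rho,\nu)-W_2^2(\rho,\nu)_t\big)\ge\frac c{t^4}.
\]
\end{theorem}

\begin{proof}
Let $\epsilon_t\in[0,2]$ be the infimum of the left-hand side over $n\ge12$. This sequence is nonincreasing, so it suffices to prove that $\liminf_tt^4\epsilon_t>0$.

\emph{Step 1: the models.} For a unit vector $\xi=(\xi_0,\dots,\xi_3)$, let $p=\re(\overline{\xi_0}\xi_1)$ and $r=\re(\overline{\xi_2}\xi_3)$. For $\delta\in[0,1]$, define $A$ and $K_\delta$ by
\[
\xi^*A\xi=p+r,\qquad\xi^*K_\delta(a)\xi=|\xi_1|^2+\frac{\delta^4}{27}+a\big((1+2\delta)r-p\big).
\]
These matrices are real, the eigenvalues of $A$ are $\pm1/2$, and
\[
g_\delta=|\xi_1|^2-p^2+2\delta pr+(1+2\delta)r^2+\frac{\delta^4}{27}.
\]
We have $|\xi_1|^2-p^2\ge|\xi_1|^2(1-|\xi_0|^2)\ge|\xi_1|^2(|\xi_1|^2+2|r|)$. Write $|\xi_1|^2+|r|=3\tau^2$ with $\tau\ge0$. The arithmetic-geometric mean inequality gives first $|\xi_1||r|\le2\tau^3$, and then
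\[
g_\delta\ge9\tau^4-4\delta\tau^3+\delta^4/27\ge0 .
\]
So these are models of size $(4,2)$. We build $G_\delta,\eta_\delta,\psi_\delta$ with one value of $\varepsilon$ for all $\delta$, so that they depend continuously on $\delta$. Lemma~\ref{lem:embed}(iii) with $\theta=5$ gives $L(G_\delta)\ge-5\epsilon_t/2$ for all pseudo-expectations $L$ of order $t$. Hence
\begin{equation}\label{eq:sos}
G_\delta+\tfrac52\epsilon_t=\|h\|^2\quad\text{on }\bS(\C^4,\C^8),
\end{equation}
for a vector $h$ of real-valued polynomials of degree at most $t$.

\emph{Step 2: the limiting quartic.} For small $\zeta\in\R^3$, let $\xi(\zeta)=(\sqrt{1-\zeta^T\zeta},\zeta)$. As $\delta\to0$,
\[
\delta^{-4}g_\delta\big(\xi(\delta\zeta)\big)\longrightarrow\Phi(\zeta):=\zeta_1^2(\zeta_1^2+\zeta_2^2+\zeta_3^2)+\zeta_2^2\zeta_3^2+2\zeta_1\zeta_2\zeta_3+\frac1{27}
\]
for every $\zeta\in\R^3$. We claim that $\Phi$ is not a sum of squares. Suppose that $\Phi=\|q\|^2$ for a real polynomial vector $q$, necessarily of degree $2$. Since $\Phi$ is constant on the $\zeta_2$-axis and on the $\zeta_3$-axis, so is $q$. Thus
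\[
q=q_0+q_1\zeta_1+q_2\zeta_1^2+q_3\zeta_2\zeta_3+q_4\zeta_1\zeta_2+q_5\zeta_1\zeta_3 .
\]
Comparing coefficients gives $\|q_0\|^2=1/27$, $\|q_2\|=\|q_3\|=1$, $q_1^Tq_3=1$ and $\|q_1\|^2=-2q_0^Tq_2$. Then $1\le\|q_1\|^2\le2/\sqrt{27}$, which is false.

\emph{Step 3: rescaling the certificate.} Suppose that $t^4\epsilon_t\to0$ along a subsequence. Along it, choose $\delta=\delta_t>0$ with $t\delta\to0$ and $\epsilon_t/\delta^4\to0$. Below, $t$ is large, and the positive constants $r_0,c_1,c_2,c_3$ do not depend on $t$ or $\delta$. With $h$ from \eqref{eq:sos}, let
\[
H(\zeta)=h\big(\xi(\zeta),\eta_\delta(\xi(\zeta))\big).
\]
Both arguments of $h$ are real vectors, so we regard $h$ as a polynomial in twelve real variables. For real $\zeta$ we have $\|H\|^2=\psi_\delta g_\delta+5\epsilon_t/2$ and $g_\delta(\xi(\zeta))=O(\delta^4+\|\zeta\|^4)$. Therefore
\begin{equation}\label{eq:real}
\|H(\zeta)\|\le c_1(t^{-2}+\|\zeta\|^2).
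\end{equation}

The explicit formulas for $\xi(\zeta)$ and $\eta_\delta(\xi(\zeta))$, with transposes in place of adjoints, extend holomorphically to a neighborhood of a fixed complex ball $\|\zeta\|\le r_0$. The extensions are uniformly bounded and satisfy $\xi^T\xi=\eta^T\eta=1$. Any complex vector $v$ with $v^Tv=1$ can be written as $\cos(\ib s)v'+\sin(\ib s)v''$, with $v',v''$ real orthonormal and $\sinh s=\|\im v\|$. A trigonometric polynomial of degree at most $t$ that is bounded by $1$ on $\R$ is bounded by $e^{t|s|}$ at $\ib s$. By \eqref{eq:sos}, $\|h\|$ is uniformly bounded on the real spheres. Applying the preceding bound on each sphere, we get $\|H\|\le e^{c_2t}$ on the complex ball.

Fix a real unit vector $\zeta$. The function
\[
w\longmapsto\log\big\|H(w\zeta)/(w+\ib/t)^2\big\|
\]
is subharmonic on the upper half of the disc $|w|<r_0$. It is at most $\log c_1$ on the diameter by \eqref{eq:real}, and at most $c_2t-2\log r_0$ on the semicircle. The harmonic measure of the semicircle at $w$ is $O(|w|/r_0)$. So the function is bounded above by a constant for $|w|\le1/t$. The lower half is treated in the same way, and we obtain $\|H(w\zeta)\|\le c_3t^{-2}$ for $|w|\le1/t$.

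Let $T$ be the Taylor polynomial of degree $2$ of $H$ at the origin. Cauchy's estimates now give
\[
\|H(\zeta)-T(\zeta)\|\le2c_3\,t\,\|\zeta\|^3\qquad\text{for real }\zeta\text{ with }\|\zeta\|\le1/(2t).
\]
For fixed $\zeta\in\R^3$ we thus have $\|H(\delta\zeta)-T(\delta\zeta)\|=o(\delta^2)$, since $t\delta\to0$. It follows that
\[
\|\delta^{-2}T(\delta\zeta)\|^2\longrightarrow\psi_0(\xi(0))\,\Phi(\zeta).
\]
The sums of squares of degree at most $4$ form a closed cone, so this contradicts Step~2.
\end{proof}

\subsection{Failure of exactness}
\label{sec:exact}

The states in Theorem~\ref{thm:lower} may depend on $t$. To go further we use a single model, of size $(5,7)$, which has no SOS certificate even locally. In the basis $e_0,\dots,e_4$ of $\C^5$, let
\begin{equation}\label{eq:model}
\begin{aligned}
A&=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus\diag(1,1,-1),\\
K(a)&=\begin{pmatrix}a^2+a^6&-2a\\-2a&4\end{pmatrix}\oplus\diag\big((1-a)a^3,\,-(1-a)a^3,\,(1+a)a^2\big).
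\end{aligned}
\end{equation}

\begin{lemma}\label{lem:model}
The data \eqref{eq:model} have the following properties.
\begin{itemize}
\item[(i)] There is a real $C^2$ function $s$ such that $N(a):=K(a)+s(a)(A-aI)\succeq0$ on $[-1,1]$, and such that the vectors
\[
\big(\zeta/(a+b_j)\big)_{j=1}^7,\qquad a\in(-1,1),\quad\zeta\in\ker N(a),
\]
span $(\C^5)^7$. In particular, $g(\xi)=\xi^*N(a(\xi))\xi\ge0$ for all unit $\xi$.
\item[(ii)] The restriction of $g$ to the unit sphere of $\R^5$ is not a finite sum of squares of real-analytic functions on any neighborhood of $e_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The three scalar blocks of $K(a)+s(A-aI)$ are
\[
(1-a)(s+a^3),\qquad(1-a)(s-a^3),\qquad(1+a)(a^2-s).
\]
Its $2\times2$ block has lower right entry $4-sa$ and determinant
\[
d(a,s)=4a^6-(a^3+a^7)s-(1-a^2)s^2 .
\]
For $a\in[-1,1]$, call $s$ admissible if $|a|^3\le s\le a^2$ and $d(a,s)\ge0$. The admissible values form an interval, and each of them makes the matrix positive semidefinite.

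The value $|a|^3$ is always admissible, because $d(a,|a|^3)\ge a^6$. The value $a^2$ is admissible near $a=1$, because $d(1,1)=2$. The root
\[
s_+(a)=a^3\,\frac{\sqrt{D(a)}-1-a^4}{2(1-a^2)},\qquad D(a)=(1+a^4)^2+16(1-a^2),
\]
of $d(a,\cdot)$ is admissible for small $a>0$, because $s_+(a)/a^3\to(\sqrt{17}-1)/2>1$. This root is not a rational function. Otherwise $D=q^2$ for a monic quartic $q$, and the quartic $q+1+a^4$ would divide $16(1-a^2)$.

Starting from $|a|^3$ and using two smooth cutoff functions with disjoint supports in $(0,1)$, we obtain an admissible $C^2$ function $s$ that equals $-a^3$, $a^3$, $a^2$ and $s_+$ on four nonempty open intervals.

Suppose that a row vector $(\phi_1,\dots,\phi_7)$ annihilates all the vectors in the statement. Then the rational row vector $\phi(a)=\sum_j\phi_j/(a+b_j)$ annihilates $\ker N(a)$. On the first three intervals this kernel contains $e_2$, $e_3$ and $e_4$, respectively. So the last three entries of $\phi$ vanish identically. On the fourth interval the $2\times2$ block is singular. If $\phi\not\equiv0$, the kernel of this block is spanned by a rational vector $\zeta(a)$, except at finitely many points. Since $A-aI$ is invertible, the identity $K\zeta=-s_+(A-aI)\zeta$ would make $s_+$ rational. Hence $\phi\equiv0$, and every $\phi_j$ is zero.

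(ii) Near $e_0$, the functions $(a,u,v,w)=(a(\xi),\xi_2,\xi_3,\xi_4)$ are analytic coordinates on the real sphere, because $a=2\xi_0\xi_1+u^2+v^2-w^2$. We have
\begin{gather*}
g=(2\xi_1-a\xi_0)^2+a^6\xi_0^2+(1-a)a^3(u^2-v^2)+(1+a)a^2w^2,\\
\xi_0(2\xi_1-a\xi_0)=a(1-\xi_0^2)-u^2-v^2+w^2 .
\end{gather*}
Suppose that $g=\sum_ih_i^2$ with $h_i$ analytic. The function $g$ vanishes on the cone $\{a=0,\ u^2+v^2=w^2\}$. Hence so does every homogeneous part of $h_i(0,u,v,w)$. In particular, the quadratic part is a multiple of $u^2+v^2-w^2$.

Now set $w=0$, and give $a,u,v$ the weights $2,3,3$. Up to terms of higher weight, $\xi_1=a/2$ and $1-\xi_0^2=a^2/4$. The part of $g$ of lowest weight is therefore
\begin{equation}\label{eq:initial}
(a^3/4-u^2-v^2)^2+a^6+a^3(u^2-v^2),
\end{equation}
which has weight $12$. Squares of real polynomials cannot cancel. So each $h_i|_{w=0}$ has only terms of weight at least $6$, and \eqref{eq:initial} is the sum of the squares of the parts of weight $6$. The monomials of weight $6$ are $a^3,u^2,uv,v^2$. By the previous paragraph, each of these parts is a linear combination of $a^3$ and $u^2+v^2$. This makes \eqref{eq:initial} symmetric in $u$ and $v$, a contradiction.
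\end{proof}

A set is \textit{semidefinite representable} if it is a linear projection of the solution set of a linear matrix inequality. The next proof combines our model with the method of Scheiderer \cite{Sch18}, in the form used by Fawzi \cite{Faw21}.

\begin{theorem}\label{thm:nosdp}
For $n\ge40$, the epigraph
\[
\{(\rho,\nu,r)\in\cD(\C^n)\times\cD(\C^n)\times\R:\ r\ge W_2^2(\rho,\nu)\}
\]
is not semidefinite representable.
\end{theorem}

\begin{proof}
Suppose that the epigraph is the projection of $\{v:\cA(v)\succeq0\}$, where $\cA$ is an affine map with real symmetric values. By semialgebraic choice, there is a semialgebraic map $(\x,\y)\mapsto v(\x,\y)$ from $\X$ to this set that lifts $(\x\x^*,\y\y^*,f(\x,\y))$. The map $R(\x,\y)=\cA(v(\x,\y))^{1/2}$ is semialgebraic, hence real-analytic on a dense open subset of $\X$; see \cite{BCR98}.

Apply Lemma~\ref{lem:embed} to the model \eqref{eq:model}. The vectors $Ee_0$ and $F\eta(e_0)$ have an inner product of modulus $|e_0^*C\eta(e_0)|/\sqrt\theta>0$. As $\theta$ varies, this takes all sufficiently small positive values. Moreover, \eqref{eq:embed} is preserved when $(E,F)$ is replaced by $(UE,e^{\ib\phi}UF)$ with $U$ unitary and $\phi$ real. The possible points $(Ee_0,F\eta(e_0))$ thus cover a nonempty open subset of $\X$. We choose $\theta,E,F$ so that $R$ is analytic near this point.

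Let $\Omega$ be the set of all $v$ with $\cA(v)\succeq0$ whose projection $(\rho,\nu,r)$ satisfies $\Tr(E^*\rho E)=\Tr(F^*\nu F)=1$. These equations say that $\rho$ and $\nu$ are supported on the ranges of $E$ and $F$. By \eqref{eq:valid}, the affine function
\[
\varphi(v)=\frac\theta2(r-2)+\Tr(AE^*\rho E)+\Tr(BF^*\nu F)
\]
is nonnegative on $\Omega$. Take $v_0$ in the relative interior of $\Omega$. On the affine hull of $\Omega$, every $\cA(v)$ vanishes on $\ker\cA(v_0)$, and the compression of the inequality to the range of $\cA(v_0)$ is strictly feasible. Semidefinite duality therefore gives $Y\succeq0$ and $c_0\ge0$ with $\varphi=c_0+\Tr(Y\cA)$ on $\Omega$. Evaluating at $v(E\xi,F\eta(\xi))$ and using \eqref{eq:embed}, we find
\[
\psi(\xi)g(\xi)=c_0+\big\|Y^{1/2}R\big(E\xi,F\eta(\xi)\big)\big\|_F^2 .
\]
Since $\psi^{-1/2}$ is analytic, this contradicts Lemma~\ref{lem:model}(ii).
\end{proof}

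Theorems~\ref{thm:lower} and~\ref{thm:nosdp} still allow each pair of states to have its own exact order. To exclude this, we enlarge the model until its zeros force any optimal certificate to contain the obstruction.

\begin{theorem}\label{thm:nofinite}
For $n\ge600$, there exist $\rho,\nu\in\cD(\C^n)$ such that
\[
W_2^2(\rho,\nu)_t<W_2^2(\rho,\nu)\qquad\text{for every }t\ge2 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the states.} Choose $a_1,\dots,a_{35}\in(-1,1)$, not necessarily distinct, that suffice for the spanning property in Lemma~\ref{lem:model}(i). Since $s$ is $C^2$, Taylor's formula provides real quadratic polynomials $k_i^\pm$ such that
\[
k_i^\pm(a)+s(a)(\pm1-a)\ge0\quad\text{on }[-1,1],\qquad\text{with equality at }a=a_i .
\]
Extend \eqref{eq:model} by $70$ scalar blocks. On a new basis vector $e_i^\pm$, let $A$ act as $\pm1$ and let $K$ act as $k_i^\pm$. The inequality $K(a)+s(a)(A-aI)\succeq0$ persists, so we get a model of size $(75,7)$. Its function $g$ agrees with the previous one on $\C^5$, and its matrices $C_j$ are block diagonal. We keep the notation $N(a)$ for the original $5\times5$ block.

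Let $\cZ=\{(\xi,\eta(\xi)):g(\xi)=0\}$, and let $\mu$ be a probability measure whose support is this compact set. Let $\cE$ and $\cF$ be the spans of the two projections of $\cZ$. Then $\rho_0=\int\xi\xi^*\di\mu$ and $\nu_0=\int\eta\eta^*\di\mu$ are positive definite on $\cE$ and $\cF$. Define $\rho,\nu$ as in Lemma~\ref{lem:embed}(ii), and suppose that the relaxation of some order $t$ is exact for them.

\emph{Step 2: an exact certificate.} Minimize $L(G)$ over the pseudo-expectations of order $t$ on $\bS(\cE,\cF)$ with $L(\xi\xi^*)=\rho_0$ and $L(\eta\eta^*)=\nu_0$. By Lemma~\ref{lem:embed}(iii) the value is nonnegative, and $\mu$ attains $0$. As $\rho_0$ and $\nu_0$ are positive definite, they are the moments of a mixture of the uniform measure, with a small positive weight, and a product measure. This mixture is positive on $\cQ(\bS(\cE,\cF))_{2t}\setminus\{0\}$, so the program is strictly feasible. Its dual is therefore attained with value $0$ (compare \cite{HMS26}). Thus there are Hermitian operators $\Lambda$ on $\cE$ and $\Gamma$ on $\cF$ with
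\[
G':=G-\xi^*\Lambda\xi-\eta^*\Gamma\eta\in\cQ(\bS(\cE,\cF))_{2t},\qquad\int G'\di\mu=0 .
\]
Both $G$ and $G'$ are nonnegative and vanish on $\cZ$. So $G-G'$ vanishes there together with its differential. This means that, for every zero $\xi$ of $g$,
\begin{equation}\label{eq:eigen}
\Lambda\xi=\lambda(\xi)\xi,\qquad\Gamma\eta(\xi)=-\lambda(\xi)\eta(\xi),\qquad\lambda(\xi):=\xi^*\Lambda\xi .
\end{equation}
The function $\lambda$ is continuous and takes finitely many values on the zeros of $g$. Hence it is constant on every connected set of zeros.

\emph{Step 3: the multipliers are scalar on the original block.} The unit vectors of $\C^5$ with $\xi_1=0$ and $|\xi_2|^2+|\xi_3|^2=|\xi_4|^2$ form a connected set of zeros of $g$. Its span contains $e_0,e_2,e_3,e_4$. These four vectors are therefore eigenvectors of $\Lambda$ with a common eigenvalue $\lambda_0$.

Now let $0\ne\zeta\in\ker N(a_i)$. Choose a sign and $r\ge0$ such that
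\[
\zeta^*(A-a_iI)\zeta+r^2(\pm1-a_i)=0 .
\]
After normalization, the vectors $\zeta+re^{\ib\phi}e_i^\pm$ with $\phi\in\R$ satisfy $a(\xi)=a_i$, and they form a connected set of zeros of $g$. Apply \eqref{eq:eigen} to them, clear the normalizing factors, and average over $\phi$. With
\[
\widehat\zeta=(B+a_iI)^{-1}C^*\zeta=\big(C_j\zeta/(a_i+b_j)\big)_{j=1}^7,
\]
we obtain $\zeta\in\cE$, $\widehat\zeta\in\cF$, $\Lambda\zeta=\lambda\zeta$ and $\Gamma\widehat\zeta=-\lambda\widehat\zeta$ for some real $\lambda$. Since $e_1^*N(a_i)e_1=4-s(a_i)a_i>0$, the vector $\zeta$ is not a multiple of $e_1$. So it is not orthogonal to all of $e_0,e_2,e_3,e_4$, and $\lambda=\lambda_0$.

Each $C_j$ is invertible on $\C^5$. By the choice of the $a_i$, the vectors $\widehat\zeta$ span $(\C^5)^7$, and in particular the vectors $\zeta$ span $\C^5$. Therefore $\Lambda=\lambda_0I$ on $\C^5\subseteq\cE$, and $\Gamma=-\lambda_0I$ on $(\C^5)^7\subseteq\cF$. For every unit $\xi\in\C^5$ we have $\eta(\xi)\in(\C^5)^7$, so
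\[
\psi(\xi)g(\xi)=G(\xi,\eta(\xi))=G'(\xi,\eta(\xi)).
\]
The right-hand side is a sum of squares of real-analytic functions of $\xi$. This contradicts Lemma~\ref{lem:model}(ii).
\end{proof}

\section{Concluding example and perspectives}
\label{sec:conclusion}

\paragraph{A mixed qubit example.}
For $\rho=\diag(3/4,1/4)$ and $\nu=I/2$, the experiments of \cite{CM25} return the value $0.13397$. Consider the program of Theorem~\ref{thm:sdp} with $N=6$. Take the single nonzero block given by $\rho_1=\rho$, $\nu_1=\nu$ and $R_1=(\rho\nu)^{1/2}$. Then $\Tr R_1=\cos(\pi/12)=\sigma_1$, so \eqref{eq:cost} equals
\[
2\sin^2(\pi/12)=1-\sqrt3/2\simeq0.13397 .
\]
This is the value of $W_2^2(\rho,\nu)$ given by the qubit formula of \cite[Theorem 4]{TP25}. Lemma~\ref{lem:round} therefore returns an optimal transport plan in this case, without any flat extension test.

\paragraph{Perspectives.}
By Theorems~\ref{thm:rate} and~\ref{thm:lower}, the worst additive error at order $t$, over all dimensions and all states, lies between $c/t^4$ and $48/(t+1)^2$. We have not determined the optimal exponent. The thresholds $12$, $40$ and $600$ come from our constructions and have not been optimized. These constructions use singular states, and we do not know whether finite convergence holds for generic positive definite pairs. It would also be interesting to know whether the $O(\varepsilon^{-1/2})$ blocks in Theorem~\ref{thm:sdp} can be replaced by a program of size polynomial in $n$ and $\log(1/\varepsilon)$.

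\end{document}
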